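# A Direct Proof of the Radius Theorem for Metric Regularity

Claude

*Autonomous unpublished manuscript*

**Key words:** metric regularity, radius theorem, rank-one perturbations, Lipschitz perturbations, Lusternik-Graves theorem.

**AMS Subject Classification:** Primary: 49J53. Secondary: 49J52, 90C31.

**Abstract.** Dontchev, Lewis and Rockafellar showed that, for a set-valued mapping with locally closed graph, the radius of metric regularity is at least the reciprocal of the regularity modulus. They also showed that equality holds in finite dimensions, whether the perturbations are linear of rank at most one, linear, or Lipschitz. We give a short, self-contained proof of their theorem that uses no generalized derivatives and no duality. The critical perturbation is found by restricting the mapping to a line segment in the range space and maximizing a smooth function on a compact set. With Ekeland's principle in place of compactness, the same device gives the equality for Lipschitz perturbations in all Banach spaces.

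## 1 Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $L(X,Y)$ is the space of continuous linear mappings between them, and $F:X\rightrightarrows Y$ is a set-valued mapping. We write $\operatorname{gph}F=\{(x,y)\mid y\in F(x)\}$ and $F^{-1}(y)=\{x\mid y\in F(x)\}$. The distance from a point to a set is denoted by $d$, and the distance to the empty set is $\infty$. A set is *locally closed* at a point if its intersection with some closed neighborhood of that point is closed.

Given $(\bar x,\bar y)\in\operatorname{gph}F$, one calls $F$ *metrically regular* at $\bar x$ for $\bar y$ if, for some $\kappa\in(0,\infty)$,

$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\quad\text{for all }(x,y)\text{ in a neighborhood of }(\bar x,\bar y).\tag{1.1}$$

The infimum of these constants $\kappa$ is the *regularity modulus* $\operatorname{reg}F(\bar x\,|\,\bar y)\in[0,\infty]$. A single-valued perturbation $G:X\to Y$ is measured by

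$$\operatorname{lip}G(\bar x)=\limsup_{x,x'\to\bar x,\ x\ne x'}\frac{\|G(x')-G(x)\|}{\|x'-x\|}.$$

If $G$ is continuously differentiable, this equals $\|DG(\bar x)\|$ by the mean value inequality.

The Eckart-Young theorem says that a nonsingular matrix $A$ lies at distance $1/\|A^{-1}\|$ from the singular matrices. Dontchev, Lewis and Rockafellar [4] found its counterpart for set-valued mappings.

**Definition 1.1** (radius). *For $(\bar x,\bar y)\in\operatorname{gph}F$, put*

$$\operatorname{rad}F(\bar x\,|\,\bar y)=\inf_{G\in L(X,Y)}\big\{\|G\|\ \big|\ F+G\text{ is not metrically regular at }\bar x\text{ for }\bar y+G(\bar x)\big\}.\tag{1.2}$$

**Theorem 1.2** (radius theorem [4, Theorem 1.5]). *Let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$. Then $\operatorname{rad}F(\bar x\,|\,\bar y)\ge1/\operatorname{reg}F(\bar x\,|\,\bar y)$. If $X$ and $Y$ are finite-dimensional, with any norms, then*

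$$\operatorname{rad}F(\bar x\,|\,\bar y)=1/\operatorname{reg}F(\bar x\,|\,\bar y).\tag{1.3}$$

*In that case the infimum in (1.2) keeps its value when $G$ is required to have rank at most one, and*

$$\min_{G:X\to Y}\big\{\operatorname{lip}G(\bar x)\ \big|\ F+G\text{ is not metrically regular at }\bar x\text{ for }\bar y+G(\bar x)\big\}=1/\operatorname{reg}F(\bar x\,|\,\bar y).\tag{1.4}$$

Here $1/0=\infty$ and $1/\infty=0$, and an infimum or minimum over the empty set is $\infty$. The rank can be taken to be exactly one unless the modulus is infinite. In that case $G=0$ must be admitted, as $F(x)=x^2$ at the origin of $\mathbb R$ shows.

The theorem has two halves. The first says that perturbations smaller than $1/\operatorname{reg}F(\bar x\,|\,\bar y)$ preserve regularity. This is a classical consequence of the iteration of Lusternik [13] and Graves [9]; see also [1], [2]. The second half, where the difficulty lies, is to produce a linear perturbation of the critical size that destroys regularity.

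The proofs of the second half known to us begin by expressing the modulus through a generalized derivative. The original proof combines Mordukhovich's coderivative criterion [14], a sum rule for coderivatives, and an Eckart-Young theorem for positively homogeneous mappings. Dontchev, Quincampoix and Zlateva [5] start instead from Aubin's criterion, which uses graphical derivatives. Further accounts are in [3], [6, Section 6A] and [12, Theorem 5.28].

We work from (1.1) itself. If that inequality fails with constant $1/r$, some ball in $X$ contains solutions for one end of a segment $[b,b+tu]$ in $Y$ but none for the other end. A perturbation $-h(x)u$ with $h$ real-valued moves values only in the direction $u$. We choose $h$ smooth with slope at most $r$, and look at the farthest point along the segment that the perturbed mapping reaches. Regularity fails there, since one cannot go farther. The derivative of the perturbation has rank at most one, and a limit of such derivatives is the required $G$. This replaces the derivative criteria and their calculus altogether.

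Several ingredients are borrowed. Perturbations that are a scalar function times a fixed vector were used by Ioffe [10]. Building rank-one mappings at nearby points and passing to a limit is also the strategy of [5]. Touching a closed set with a smooth function is a standard device of nonsmooth analysis. The simplification comes from doing this on a one-dimensional slice of the range, where the touching function itself provides the perturbation.

Section 2 proves the first half of Theorem 1.2 and Section 3 the second. These sections use only elementary analysis. Section 4, which is not needed for Theorem 1.2, extends (1.4) to all Banach spaces. Gfrerer and Kruger [8] proved that equality for Asplund spaces, in answer to a question of Ioffe [10]. The linear formula (1.3) has no such extension, since it can fail even in Hilbert space [11].

## 2 Perturbations That Preserve Regularity

We use two immediate consequences of (1.1). First, taking $x=\bar x$ there gives $d(x,F^{-1}(y))\le\|x-\bar x\|+\kappa\|y-\bar y\|$ for all $x$ and all $y$ near $\bar y$. Thus metric regularity implies

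$$d(x,F^{-1}(y))\to0\quad\text{as }(x,y)\to(\bar x,\bar y).\tag{2.1}$$

Second, metric regularity with constant $\kappa$ passes from $(\bar x,\bar y)$ to all nearby points of the graph, because an open set is a neighborhood of each of its points. The same is true of local closedness.

The next result is the classical half of the theorem; compare [2] and [4, Theorem 3.3].

**Theorem 2.1** (stability). *Let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$, and let $G:X\to Y$ satisfy $\operatorname{lip}G(\bar x)<1/\operatorname{reg}F(\bar x\,|\,\bar y)$. Then $F+G$ is metrically regular at $\bar x$ for $\bar y+G(\bar x)$.*

**Proof.** We may assume $G(\bar x)=0$. Choose $\kappa>\operatorname{reg}F(\bar x\,|\,\bar y)$ and $\lambda>\operatorname{lip}G(\bar x)$ with $\theta:=\kappa\lambda<1$. Take closed balls $U$ and $V$ about $\bar x$ and $\bar y$ such that (1.1) holds on $U\times V$, the set $\operatorname{gph}F\cap(U\times V)$ is closed, and $G$ is $\lambda$-Lipschitz on $U$. After shrinking $U$, we also have $y-G(U)\subset V$ for all $y$ near $\bar y$.

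Fix $(x_0,y)$ near $(\bar x,\bar y)$ and let $\delta=d(x_0,F^{-1}(y-G(x_0)))$. By (2.1), if $(x_0,y)$ is near enough, then for every $\sigma$ slightly larger than $\delta$ the ball of radius $\sigma/(1-\theta)$ about $x_0$ lies in $U$. Choose successively

$$x_{n+1}\in F^{-1}(y-G(x_n))\quad\text{with}\quad\|x_{n+1}-x_n\|<\theta^n\sigma.$$

This is possible for $n=0$ because $\sigma>\delta$. For $n\ge1$, the points already chosen lie in $U$ and $y-G(x_{n-1})\in F(x_n)$, so (1.1) gives

$$d(x_n,F^{-1}(y-G(x_n)))\le\kappa\|G(x_n)-G(x_{n-1})\|<\theta^n\sigma.$$

The sequence is Cauchy. Its limit $x$ satisfies $\|x-x_0\|\le\sigma/(1-\theta)$, and $y-G(x)\in F(x)$ by closedness. Letting $\sigma\downarrow\delta$ and applying (1.1) to $\delta$, we get

$$d(x_0,(F+G)^{-1}(y))\le\frac{\delta}{1-\theta}\le\frac{\kappa}{1-\theta}\,d(y,(F+G)(x_0)).\qquad\square$$

## 3 Slices and the Critical Perturbation

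Suppose that $b\in F(a)$, that $u\in Y$ is a unit vector, and that $t,\rho>0$ satisfy $\rho<d(a,F^{-1}(b+tu))$. We call

$$S=\{(x,s)\in X\times\mathbb R\mid\|x-a\|\le\rho,\ \ 0\le s\le t,\ \ b+su\in F(x)\}$$

the *slice* of $F$ with data $(a,b,u,t,\rho)$. It contains $(a,0)$, and it contains no point with $s=t$.

**Lemma 3.1** (irregularity at a maximizer). *Let $h:X\to[0,\infty)$ be continuous. Suppose that $s-h(x)$ attains a maximum $m\ge0$ over the slice $S$ at a point $(\hat x,\hat s)$ with $\|\hat x-a\|<\rho$. Then $F-h(\cdot)u$ is not metrically regular at $\hat x$ for $b+mu$.*

**Proof.** Otherwise (2.1) yields points $x_\tau\to\hat x$, as $\tau\downarrow0$, with

$$b+(m+\tau)u\in F(x_\tau)-h(x_\tau)u.$$

Put $s_\tau=m+\tau+h(x_\tau)$. Then $b+s_\tau u\in F(x_\tau)$ and $0\le s_\tau\to\hat s<t$. Hence $(x_\tau,s_\tau)\in S$ for small $\tau$. But $s_\tau-h(x_\tau)=m+\tau>m$. $\square$

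**Lemma 3.2** (slices from the modulus). *Let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$, and suppose $r:=1/\operatorname{reg}F(\bar x\,|\,\bar y)\in(0,\infty)$. Put $r_k=r+1/k$. For large $k$ there are closed slices $S_k$ whose data satisfy*

$$t_k<r_k\rho_k,\qquad\rho_k\to0,\qquad(a_k,b_k)\to(\bar x,\bar y).$$

**Proof.** The inequality in (1.1) with $\kappa=1/r_k$ fails at points arbitrarily near $(\bar x,\bar y)$. So there are $(a_k,v_k)\to(\bar x,\bar y)$, $b_k\in F(a_k)$ and $\rho_k$ with

$$\|v_k-b_k\|/r_k<\rho_k<d(a_k,F^{-1}(v_k)).$$

The last distance is positive, so $v_k\ne b_k$. Write $v_k=b_k+t_ku_k$ with $t_k>0$ and $\|u_k\|=1$. By (2.1) we have $\rho_k\to0$, whence $t_k\to0$ and $b_k\to\bar y$. Local closedness then makes $S_k$ closed for large $k$. $\square$

**Theorem 3.3** (a critical perturbation of rank at most one). *Let $X$ and $Y$ be finite-dimensional, let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$, and suppose $r:=1/\operatorname{reg}F(\bar x\,|\,\bar y)<\infty$. Then there is $G\in L(X,Y)$ of rank at most one, with $\|G\|\le r$, such that $F+G$ is not metrically regular at $\bar x$ for $\bar y+G(\bar x)$.*

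**Proof.** If $r=0$, take $G=0$. Otherwise take the slices of Lemma 3.2, which are now compact. Choose $\varepsilon_k>0$ with $r_k(\rho_k-2\varepsilon_k)>t_k$. Let $h_k$ be the convolution of

$$x\mapsto r_k\max\{\|x-a_k\|-\varepsilon_k,\,0\}$$

with a smooth probability density supported in the ball of radius $\varepsilon_k$ about $0$. Then $h_k$ is smooth, nonnegative and $r_k$-Lipschitz, and

$$h_k(a_k)=0,\qquad h_k(x)\ge r_k(\|x-a_k\|-2\varepsilon_k).$$

Let $(x_k,s_k)$ maximize $s-h_k(x)$ over $S_k$. Comparison with $(a_k,0)$ shows that the maximum is nonnegative. Hence $h_k(x_k)\le s_k\le t_k$, which forces $\|x_k-a_k\|<\rho_k$. Put $H_k=-h_k(\cdot)u_k$ and $y_k=b_k+s_ku_k\in F(x_k)$. Then $(x_k,y_k)\to(\bar x,\bar y)$, and by Lemma 3.1,

$$F+H_k\ \text{ is not metrically regular at }x_k\text{ for }y_k+H_k(x_k).\tag{3.1}$$

The derivatives $DH_k(x_k)$ have rank at most one and norm at most $r_k$. Along a subsequence they converge to some $G$ of rank at most one with $\|G\|\le r$.

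Suppose that $F+G$ were metrically regular at $\bar x$ for $\bar y+G(\bar x)$, with constant $\kappa$. For large $k$ it would be so at $x_k$ for $y_k+G(x_k)$, with the same constant. Its graph is locally closed there, being the image of $\operatorname{gph}F$ under the homeomorphism $(x,y)\mapsto(x,y+G(x))$. Moreover, for large $k$ in the subsequence,

$$\operatorname{lip}(H_k-G)(x_k)=\|DH_k(x_k)-G\|<1/\kappa.$$

Theorem 2.1, applied to $(F+G)+(H_k-G)=F+H_k$, now contradicts (3.1). $\square$

**Proof of Theorem 1.2.** Let $r=1/\operatorname{reg}F(\bar x\,|\,\bar y)$. By Theorem 2.1, every $G:X\to Y$ that destroys metric regularity has $\operatorname{lip}G(\bar x)\ge r$. For linear $G$ this reads $\|G\|\ge r$. This proves the inequality in Banach spaces, and all the assertions when $r=\infty$. If $r<\infty$ and the spaces are finite-dimensional, the mapping $G$ of Theorem 3.3 must therefore have $\|G\|=r$. It attains the infimum in (1.2), the same infimum restricted to rank at most one, and the minimum in (1.4). $\square$

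## 4 Application to Lipschitz Perturbations in Banach Spaces

Lemmas 3.1 and 3.2 hold in any dimension. When the perturbation need not be linear, smoothing is unnecessary, and compactness can be replaced by Ekeland's principle [7] in the following form. *If $\varphi:X\to[-\infty,\infty)$ is upper semicontinuous and bounded above, $\ell>0$ and $\varphi(x_0)>-\infty$, then there is $\hat x$ with*

$$\varphi(\hat x)\ge\varphi(x_0)+\ell\|\hat x-x_0\|,\qquad\varphi(x)\le\varphi(\hat x)+\ell\|x-\hat x\|\ \text{ for all }x.\tag{4.1}$$

We then assemble perturbations on disjoint balls, following [10] and [8].

**Theorem 4.1** (Lipschitz radius in Banach spaces). *Let $X$ and $Y$ be any Banach spaces, and let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$. Then (1.4) holds.*

**Proof.** Let $r=1/\operatorname{reg}F(\bar x\,|\,\bar y)$. By Theorem 2.1, it suffices to treat $0<r<\infty$ and to find $G$ that destroys regularity and has $\operatorname{lip}G(\bar x)\le r$. Take the slices of Lemma 3.2. Fix a large $k$, write $\ell=r_k$, and drop the index from the data. The function

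$$\varphi(x)=\sup\{s\mid(x,s)\in S\}\qquad(\sup\emptyset=-\infty)$$

is upper semicontinuous, and the supremum is attained when finite, because $S$ is closed and $s$ ranges over $[0,t]$. Let

$$O=\{x\mid\ell\|x-a\|<\varphi(x)+\ell\rho-t\}.$$

Then $a\in O$, and every $x\in O$ has $\|x-a\|<\rho$ and $0\le\varphi(x)<t$. If $x_0\in O$, the first inequality in (4.1) gives $\hat x\in O$.

We can arrange that $\hat x\ne\bar x$. If $\bar x\notin O$, take $x_0=a$. If $\bar x\in O$, then $F$ is metrically regular at $\bar x$ for $b+\varphi(\bar x)u$, since $k$ is large. By (2.1) there are $x_\tau\to\bar x$, as $\tau\downarrow0$, with $b+(\varphi(\bar x)+\tau)u\in F(x_\tau)$. For small $\tau$ we have $\varphi(x_\tau)>\varphi(\bar x)$ and $x_\tau\in O$. Taking $x_0=x_\tau$ gives $\varphi(\hat x)>\varphi(\bar x)$, so again $\hat x\ne\bar x$.

By the second inequality in (4.1), Lemma 3.1 applies with $h=\ell\|\cdot-\hat x\|$ and $m=\varphi(\hat x)$. Restoring the index, we obtain $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}F$, with $x_k\ne\bar x$, such that

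$$F-r_k\|\cdot-x_k\|\,u_k\ \text{ is not metrically regular at }x_k\text{ for }y_k.\tag{4.2}$$

Pass to a subsequence along which $\delta_k:=\|x_k-\bar x\|/3$ satisfies $\delta_{k+1}<\delta_k/2$. Then $\|x_j-x_k\|>\delta_j+\delta_k$ for $j\ne k$. The closed balls of radius $\delta_k$ about $x_k$ are therefore disjoint, and none contains $\bar x$. Define

$$G(x)=\sum_kr_kg_k(x)u_k,\qquad g_k(x)=\max\{\delta_k-\|x-x_k\|,\,0\}.$$

If $g_j(x)>0$ and $g_k(x')>0$ with $j\ne k$, the triangle inequality gives $g_j(x)+g_k(x')\le\|x-x'\|$. In every other case at most one $g_k$ differs between $x$ and $x'$. Thus $\sum_k|g_k(x)-g_k(x')|\le\|x-x'\|$ always holds. The sum defining $G$, taken over $k\ge n$ only, is consequently $r_n$-Lipschitz, and it agrees with $G$ near $\bar x$. Hence $\operatorname{lip}G(\bar x)\le r$.

Near $x_k$, the mapping $G$ differs from the perturbation in (4.2) by a constant. By (2.1), metric regularity at $x_k$ depends only on the values of a mapping near $x_k$. So $F+G$ is not metrically regular at $x_k$ for $y_k+G(x_k)$. These points of its graph converge to $(\bar x,\bar y+G(\bar x))$, and therefore it is not metrically regular there either. $\square$
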